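# Identifying Network Ties from a Common Covariate: Theory for Logit, Probit and Generic Social Interactions Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification of an unobserved network in the binary choice model of social interactions, where agents respond to their peers' expected actions. The endogenous and contextual networks are unrelated unknown matrices, and every covariate may enter every equation. Suppose private shocks have a known distribution that is logistic, normal, or generic in a precise sense. Then one continuous covariate, common to all agents and with arbitrarily small support, globally identifies every network, provided its direct effects are nonzero and differ in absolute value across agents. No sparsity, sign or stability condition is needed, and the equilibrium played may be any function of the covariate. For analytic equilibrium branches we give a necessary and sufficient condition. For the same shock distributions, two covariates with pairwise non-proportional effects identify each agent's links up to scale, even if the researcher does not know the distribution. On an analytic branch satisfying a non-resonance condition, the linear index can be replaced by an unknown semialgebraic function. The proofs use Ax's transcendence theorem and an analogue for the normal distribution function, proved here.

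*JEL Classification: C31, C35, C57, D85.*

## 1 Introduction

Manski (1993) asked whether observed behavior can reveal who influences whom. De Paula, Rasul and Souza (2025), henceforth PRS, take up this question for panel data generated by the linear social interactions model. Their approach needs a covariate that varies separately for each of the $N$ agents. It also needs that covariate to spill over along the same network as outcomes do. They list nonlinear models, and different networks for the two channels, as open problems.

Both matter for the applications they have in mind. Adopting a policy is a binary decision. The states whose policies a governor watches need not be those whose economies affect her own. And much of the available variation, such as an oil price or a federal matching rate, reaches all states at once.

We address the two problems together in the standard binary choice model (Manski, 1993; Brock and Durlauf, 2001). Agents $i=1,\dots,N$ are observed in instances $t=1,\dots,T$. The probabilities $p_i(x)=\Pr(y_{it}=1\mid x_t=x)$ satisfy

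$$p_i(x)=F(z_i(x)),\qquad z_i(x)=\alpha_i+\sum_{j=1}^N W_{ij}\,p_j(x)+B_ix. \tag{1}$$

The vector $x\in\mathbb R^K$ stacks all covariates, and $F$ is the distribution function of the private shocks. The matrix $W$ is the endogenous network. The matrix $B$, with rows $B_i$, collects own and contextual effects. Neither is observed. If $F$ were linear, the empty network would fit any reduced form, whatever the value of $K$.

We prove three main results. In each, the true $F$ is logistic, normal or generic.

First, if $F$ is known, the covariates are continuous, and the rows of $B$ are nonzero and distinct up to sign, then $(\alpha,W,B)$ is globally identified (Theorem 1). This allows $K=1$: a single aggregate variable identifies all $N(N-1)$ links. There is no exceptional set of networks. On an analytic equilibrium branch, identification can fail only if some agent's probability is constant, or two agents have identical or complementary probabilities.

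Second, the researcher need not know $F$. If the rows of $B$ are pairwise linearly independent, which allows $K=2$, each row of $(W,B)$ is identified up to scale against all strictly increasing, agent-specific alternatives to $F$ (Theorem 2).

Third, the index need not be linear. With known $F$ and one covariate, we characterize when an arbitrary semialgebraic index is identified near an analytic equilibrium branch (Theorem 3). This class includes polynomials of unknown degree, splines, and maxima or quantiles of peers' probabilities.

The difficulty is that the regressors $p_j(x)$ are themselves the solution of (1). They have no closed form, and we must rule out collinearity among them for every $W$. We do so by counting. An equilibrium path already satisfies $N$ linear relations among $(x,z,p)$. A transcendence inequality shows that, apart from a short list of coincidences, it cannot satisfy even one more polynomial relation.

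The paper contributes to three literatures. The first studies unobserved networks. Rose (2015), Manresa (2016), PRS, and Juodis, Kapetanios and Sarafidis (2026) work with linear models and agent-specific variation. Blume et al. (2015) allow two networks when parts of them are known. Vallarino (2026) considers nonlinear models with lagged interactions and obtains identification up to similarity. Duffy and Mavroeidis (2026) identify nonlinear simultaneous systems with continuous outcomes up to an orthogonal transformation.

The second studies discrete interactions. The insight that nonlinearity can break the reflection problem is due to Brock and Durlauf (2001, 2007), who take reference groups as known. Lee, Li and Lin (2014), Xu (2018) and Volpe (2026) likewise start from observed networks or groups. In games with unknown payoffs, identification usually comes from excluded covariates and a rank condition on equilibrium beliefs (Bajari et al., 2010; Lewbel and Tang, 2015). It is commonly expected that functional form can stand in for exclusion. We determine when it does, without large support or generic payoffs.

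The third studies identification of neural networks. Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2022) treat acyclic systems. We borrow their linear independence argument for logistic functions and the term "clone." Our condition on $B$ appears in Albertini and Sontag (1993) for recurrent networks, whose state is predetermined when the input moves. These arguments do not cover simultaneous feedback, for which we use the method of Ax (1971). Blázquez-Sanz et al. (2021) give a general differential approach to inequalities of Ax's type.

Section 2 presents the identification results and extensions. Section 3 discusses implementation, and Section 4 concludes. Proofs are in the Appendix.

## 2 Identification

### 2.1 Setup

Let $N\ge2$. Agent $i$ chooses $y_{it}=1\{z_i(x_t)\ge\epsilon_{it}\}$. The shocks are private, have distribution $F$, and are independent of each other and of $x_t$. Equation (1) is then the condition for a Bayesian equilibrium. The main theorems use only (1), so they also apply to non-binary outcomes whose conditional means satisfy it.

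Two structures are *observationally equivalent* if the observed function $p$ solves the equations of both. A parameter is *identified* if it is the same in all equivalent structures. Throughout, "analytic" means real analytic.

The first assumption excludes self-links.

**(A1)** $W_{ii}=0$ for all $i$.

Write $\Lambda$ and $\Phi$ for the logistic and standard normal distribution functions. Call an analytic distribution function $F$ with positive density *generic* if, for all distinct reals $t_1,\dots,t_n$ and all $m\ge0$,

$$\operatorname{trdeg}_{\mathbb Q}\,\mathbb Q\big(t_i,\,F^{(k)}(t_i):\ i\le n,\ 0\le k\le m\big)\ \ge\ n(m+1). \tag{2}$$

Here trdeg denotes transcendence degree. Condition (2) says that the values of $F$ and its derivatives satisfy no more polynomial relations than can be arranged by choosing the $n$ points. It is a version of the conditions in Zilber (2002) and Le Gal (2010). Lemma 1 shows that it holds almost surely after an arbitrarily small random perturbation of any analytic distribution with positive density.

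**(A2)** $F$ is $\Lambda$, $\Phi$, or generic.

**(A3)** The function $p$ is known, and solves (1), on a set $\mathcal X\subset\mathbb R^K$ that is not Lebesgue-null.

Assumption (A3) permits many equilibria and discontinuous selection among them. For necessary and sufficient conditions we use a stronger version.

**(A3′)** In addition, $\mathcal X$ is open and connected and $p$ is analytic.

We call such a $p$ a *branch*. By the implicit function theorem, a branch passes through every regular equilibrium. The last assumption says that covariates affect agents differently.

**(A4)** $B_i\neq0$ for all $i$, and $B_i\ne\pm B_j$ for all $i\neq j$.

On a branch, call agent $i$ *inert* if $p_i$ is constant. Call $i$ and $j$ *clones* if $p_i\equiv p_j$ or, when $F$ is $\Lambda$ or $\Phi$, if $p_i\equiv1-p_j$. Both properties are observable.

A small example shows where identification comes from. Let

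$$p_1=\Lambda(x),\qquad p_2=\Lambda(2x),\qquad z_3=\alpha_3+W_{31}p_1+W_{32}p_2+B_3x.$$

The observed function $z_3=\Lambda^{-1}(p_3)$ extends to complex $x$. Its residues at $\pi\sqrt{-1}$ and $\pi\sqrt{-1}/2$ are $W_{31}$ and $W_{32}/2$, so both links are identified. If agents 1 and 2 had the same probability, only the sum of the links would be. Once agent 3 feeds back on the others, this calculation is unavailable. We show that its conclusion survives.

### 2.2 Main Identification Results

**Theorem 1.** *Assume (A1)–(A3), with $F$ known.*

*(a) $B$ is identified.*

*(b) Under (A4), the functions $1,x_1,\dots,x_K,p_1,\dots,p_N$ are linearly independent on $\mathcal X$. Hence $(\alpha,W,B)$ is identified.*

*(c) Under (A3′), row $i$ of $(\alpha,W)$ is identified if and only if the agents other than $i$ include no inert agent and no pair of clones.*

Competing structures need only satisfy (1) and (A1). Part (a) says that contextual effects are always separated from endogenous ones. Part (b) covers dense, signed and unstable networks. It includes the complete network with equal weights, which is the leading case of the reflection problem.

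We next drop knowledge of $F$ and strengthen (A4).

**(A4′)** The rows of $B$ are pairwise linearly independent.

**Theorem 2.** *Assume (A1)–(A3) and (A4′). Suppose that on $\mathcal X$*

$$p_i=\tilde F_i\Big(\tilde\alpha_i+\sum_{j\ne i}\tilde W_{ij}p_j+\tilde B_ix\Big)$$

*for some strictly increasing $\tilde F_i$. Then $(\tilde W_i,\tilde B_i)=\mu_i(W_i,B_i)$ for some $\mu_i>0$.*

The scale $\mu_i$ is the usual normalization in binary choice. The set of links, their signs, and the marginal peer effects $F'(z_i)W_{ij}$ are therefore identified. One covariate is not enough here. If $K=1$, then near any point where all $p_i'\ne0$, the empty network fits the data with suitable $\tilde F_i$.

We now replace the linear index in (1) by

$$z_i(x)=g_i\big(p_{-i}(x),x\big), \tag{3}$$

where $g_i:(0,1)^{N-1}\times\mathbb R^K\to\mathbb R$ is *semialgebraic*: its graph is a finite union of sets defined by polynomial equations and inequalities. This allows interactions among peers, and link strengths that change with $x$.

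Call a set $J$ of agents *resonant* if it contains an inert agent or a pair of clones. When $F=\Lambda$, also call it resonant if some nontrivial integer combination of the $z_j$, $j\in J$, is constant. For example, a logit system with $K=1$ is non-resonant if the derivatives $z_j'(x)$ at one point are linearly independent over $\mathbb Q$.

**Theorem 3.** *Consider model (3) with $K=1$. Assume (A2) and (A3′), with $F$ known.*

*(a) Suppose the agents other than $i$ are non-resonant. Then every observationally equivalent semialgebraic $\tilde g_i$ equals $g_i$ on a neighborhood in $\mathbb R^N$ of $(p_{-i}(x),x)$, for all $x$ outside a discrete subset of $\mathcal X$. If both functions are analytic, they agree everywhere.*

*(b) If those agents are resonant, then $g_i+Q$ is observationally equivalent to $g_i$ for some nonzero polynomial $Q$.*

In case (a) the data trace out only a curve, yet they determine the response to each peer separately. The two relaxations can also be combined.

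**Corollary 1.** *Consider model (3) with $K=2$ and (A3′). Let $F$ be normal or generic, and suppose no two agents have gradients $\nabla p_j$ that are everywhere linearly dependent. Suppose $p_i=\tilde F_i(\tilde g_i(p_{-i},x))$, where $\tilde F_i$ is strictly increasing and $g_i,\tilde g_i$ are $C^1$ and semialgebraic. Then $\nabla\tilde g_i$ is a nonzero multiple of $\nabla g_i$ at $(p_{-i}(x),x)$ for a dense open set of $x$.*

### 2.3 Extensions

#### 2.3.1 Arbitrary Shock Distributions

With more covariates, (A2) can be dropped and the network has a closed form. Let agent $i$ have an unknown $C^2$ distribution function $F_i$ with positive density. Suppose $p$ is $C^2$ near a point. Write $v_i$ and $H_i$ for the gradient and Hessian of $p_i$ there.

**Proposition 1.** *Assume the linear index and (A1). Suppose that at this point the matrices $v_iv_i^\top$ are linearly independent and all $F_i''(z_i)\ne0$. Then there is a unique matrix $G$ with $v_iv_i^\top=\sum_jG_{ij}H_j$ for all $i$. Every equivalent structure in this class satisfies*

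$$F_i'(z_i)\,W_{ij}=-G_{ij}/G_{ii},\qquad j\ne i.$$

The independence condition can hold once $K(K+1)/2\ge N$. It always holds when $\partial p/\partial x$ has rank $N$.

#### 2.3.2 Unobserved States and Multiple Equilibria

Suppose agents see a state that the researcher does not. The state takes countably many values, each with its own unknown vector $\alpha$. Several equilibria may be played at the same $x$. Given $x$, the distribution of $y_t$ is then a mixture of product distributions, whose weights may depend on $x$ arbitrarily.

**Proposition 2.** *Assume (A1), (A2) and (A4), with $F$ known. Consider structures in which, at each $x$, the mixture has at most $M$ components, and distinct components give each agent different probabilities. If $N\ge2M-1$, the conditional distribution of $y_t$ on a non-null set of $x$ identifies $(W,B)$ within this class.*

The mixture step is of a known kind (Allman, Matias and Rhodes, 2009; Aguirregabiria and Mira, 2019). Theorem 1 removes the need for exclusion restrictions afterwards.

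#### 2.3.3 Common Shocks

Suppose each agent is a large population, so that the shares $p_t$ are observed. Add a term $\lambda_if_t$ to the index in (1). The scalar shock $f_t$ is unobserved and may be correlated with $x_t$, and the loadings are unknown. A structure fits the data if each observed $(x_t,p_t)$ solves its equations for some value of the shock.

**Proposition 3.** *Assume (A1) and (A2), with $F$ known. Suppose $(x,f)$ ranges over a non-null set, all $\lambda_i\ne0$, and the rows of $[B,\lambda]$ are distinct up to sign. Then $W$ is identified.*

The case $K=0$ is allowed. Outcomes alone then identify the network.

#### 2.3.4 General Finite Games

Let each agent have finitely many actions, including a reference action $0$, and logit shocks, as in McKelvey and Palfrey (1995). With scalar $x$, the equilibrium log-odds are

$$\log\frac{p_{ia}}{p_{i0}}=\sum_{y_{-i}}u_{ia}(y_{-i},x)\prod_{j\ne i}p_{jy_j},\qquad a\neq 0,$$

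where the payoff differences $u_{ia}$ are polynomials in $x$ of unknown degree.

**Proposition 4.** *Suppose the equilibrium is analytic on an interval and no nontrivial integer combination of the log-odds is constant. Then all payoff differences $u_{ia}$ are identified.*

## 3 Implementation

With $F$ known, (1) is a linear regression of $F^{-1}(p_i)$ on $(1,x,p_{-i})$, as in the usual two-step estimators for games. Theorem 1 supplies the rank condition. It also determines how many distinct covariate values are needed.

**Proposition 5.** *Assume (A1), (A2), (A3′) and (A4), with $F$ known. Suppose $p$ is observed only at $L$ points of $\mathcal X$.*

*(a) If $L\ge N+K$, almost every choice of points identifies $(\alpha,W,B)$. If $L<N+K$, no choice does.*

*(b) If each agent is known to have at most $d$ peers, almost every choice of $L\ge d+K+2$ points suffices, whatever $N$ is.*

*(c) For almost every choice of $L\ge N+K$ points, suppose each is sampled independently $T/L$ times and $p$ is replaced by sample frequencies. Then least squares is $\sqrt T$-consistent and asymptotically normal.*

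Part (c) holds $N$ fixed, and precision can deteriorate quickly with $N$. Suppose $K=1$ and the $p_j$ extend to uniformly bounded analytic functions on a fixed complex neighborhood of a compact interval. Polynomial approximation then makes some unit-norm combination of them exponentially small in $N$ on that interval. In large networks, further covariates or prior restrictions will matter for precision, although identification does not require them.

## 4 Discussion

In the linear model, separating two unknown networks requires restrictions on them. In the logit, probit and generic binary choice models, it is enough that a continuous covariate affects agents differently. On an equilibrium branch with a linear index, inert agents and clones are the only obstructions, and both are visible in the reduced form.

The results rely on some structure in the index. If $g_i$ could be any smooth function, the reduced form would itself be a model without interactions. They also concern responses to expected actions. We do not treat games of complete information, or continuously distributed public shocks when only binary outcomes are seen. A remaining quantitative question is how fast $K$ must grow for a sample of size polynomial in $N$ to recover the network.

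## References

Aguirregabiria, V. and P. Mira (2019). Identification of Games of Incomplete Information with Multiple Equilibria and Unobserved Heterogeneity. *Quantitative Economics*, 10.

Albertini, F. and E. Sontag (1993). For Neural Networks, Function Determines Form. *Neural Networks*, 6.

Allman, E., C. Matias and J. Rhodes (2009). Identifiability of Parameters in Latent Structure Models with Many Observed Variables. *Annals of Statistics*, 37.

Ax, J. (1971). On Schanuel's Conjectures. *Annals of Mathematics*, 93.

Bajari, P., H. Hong, J. Krainer and D. Nekipelov (2010). Estimating Static Models of Strategic Interactions. *Journal of Business and Economic Statistics*, 28.

Bierstone, E. and P. Milman (1988). Semianalytic and Subanalytic Sets. *Publications Mathématiques de l'IHÉS*, 67.

Blázquez-Sanz, D., G. Casale, J. Freitag and J. Nagloo (2021). A Differential Approach to Ax–Schanuel, I. arXiv:2102.03384.

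Blume, L., W. Brock, S. Durlauf and R. Jayaraman (2015). Linear Social Interactions Models. *Journal of Political Economy*, 123.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Brock, W. and S. Durlauf (2001). Discrete Choice with Social Interactions. *Review of Economic Studies*, 68.

Brock, W. and S. Durlauf (2007). Identification of Binary Choice Models with Social Interactions. *Journal of Econometrics*, 140.

de Paula, Á., I. Rasul and P. Souza (2025). Identifying Network Ties from Panel Data: Theory and an Application to Tax Competition. *Review of Economic Studies*, 92.

Duffy, J. and S. Mavroeidis (2026). Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think. arXiv:2604.07718.

Fefferman, C. (1994). Reconstructing a Neural Net from Its Output. *Revista Matemática Iberoamericana*, 10.

Juodis, A., G. Kapetanios and V. Sarafidis (2026). Estimation and Inference for Latent Dual Networks Using High-Dimensional IV Screening. arXiv:2607.13862.

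Le Gal, O. (2010). A Generic Condition Implying O-minimality for Restricted $C^\infty$-Functions. *Annales de la Faculté des Sciences de Toulouse*, 19.

Lee, L.-F., J. Li and X. Lin (2014). Binary Choice Models with Social Network under Heterogeneous Rational Expectations. *Review of Economics and Statistics*, 96.

Lewbel, A. and X. Tang (2015). Identification and Estimation of Games with Incomplete Information Using Excluded Regressors. *Journal of Econometrics*, 189.

Manresa, E. (2016). Estimating the Structure of Social Interactions Using Panel Data. Manuscript.

Manski, C. (1993). Identification of Endogenous Social Effects: The Reflection Problem. *Review of Economic Studies*, 60.

McKelvey, R. and T. Palfrey (1995). Quantal Response Equilibria for Normal Form Games. *Games and Economic Behavior*, 10.

Rose, C. (2015). *Essays in Applied Microeconometrics*. Ph.D. thesis, University of Bristol.

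Rosenlicht, M. (1972). Integration in Finite Terms. *American Mathematical Monthly*, 79.

Rosenlicht, M. (1976). On Liouville's Theory of Elementary Functions. *Pacific Journal of Mathematics*, 65.

Sussmann, H. (1992). Uniqueness of the Weights for Minimal Feedforward Nets with a Given Input-Output Map. *Neural Networks*, 5.

Vallarino, D. (2026). Identification and Inference in Nonlinear Dynamic Network Models. arXiv:2604.04961.

Vlačić, V. and H. Bölcskei (2022). Neural Network Identifiability for a Family of Sigmoidal Nonlinearities. *Constructive Approximation*, 55.

Volpe, O. (2026). Discrete Choice with Generalized Social Interactions. arXiv:2610.27324.

Xu, H. (2018). Social Interactions in Large Networks: A Game Theoretic Approach. *International Economic Review*, 59.

Zilber, B. (2002). A Theory of a Generic Function with Derivations. In *Logic and Algebra*, Contemporary Mathematics, 302.

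## Appendix A: Proofs

### Preliminaries

Let $\mathcal M$ be the field of quotients of analytic functions of $s$ on an interval, with derivation $D=d/ds$. For a tuple $u$ in $\mathcal M$, write $\operatorname{td}(u)$ for the transcendence degree of $\mathbb R(u)$ over $\mathbb R$. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. It carries the exterior derivative $d$, and the contraction and Lie derivative

$$\iota(a\,db)=a\,Db,\qquad \mathcal L(a\,db)=Da\,db+a\,d(Db).$$

We use four standard facts.

**(F1)** For an analytic tuple $u$, $\operatorname{td}(u)$ is the least dimension of a semialgebraic set containing the curve $u(s)$. Semialgebraic maps do not increase dimension (Bochnak, Coste and Roy, 1998, Section 2.8). Hence $\operatorname{td}(u,v)=\operatorname{td}(u)$ if $v$ is analytic and is a semialgebraic function of $u$.

**(F2)** The span of $du_1,\dots,du_k$ in $\Omega$ has dimension $\operatorname{td}(u)$.

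**(F3)** Let $\gamma_1,\dots,\gamma_k\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $U_b\neq0$ and $V$ belong to $\mathcal M$. If $\sum_b\gamma_b\,dU_b/U_b+dV=0$ in $\Omega$, then every $U_b$ is constant (Ax, 1971; Rosenlicht, 1976, Proposition 4).

**(F4)** With $\phi=\Phi'$, the functions $t$, $\phi(t)$ and $\Phi(t)$ are algebraically independent. This follows from the transcendence of $\phi$ and Liouville's theorem that $\Phi$ is not elementary (Rosenlicht, 1972).

We apply the terms inert, clone and resonant to any analytic functions $z_i$, with $p_i=F(z_i)$.

**Lemma 1.** *Let $F_0$ be an analytic distribution function with positive density. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-\delta,\delta]$, where $0<\delta\le1$, and put $\Xi(u)=\sum_k\xi_ku^k/k!$. Then $F=\Lambda\big(\Lambda^{-1}(F_0)+\Xi(F_0)\big)$ is almost surely generic.*

*Proof.* On $(0,1)$ we have $(\Lambda^{-1})'\ge4$ and $|\Xi|,|\Xi'|\le e$. So $F$ is an analytic distribution function with positive density.

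Fix $n$ and $m$, put $q=n(m+1)$, and condition on the $\xi_k$ with $k\ge q$. Consider the map from $(t_1,\dots,t_n,\xi_0,\dots,\xi_{q-1})$, with distinct $t_i$, to the $n+q$ numbers in (2). By Hermite interpolation at the distinct points $F_0(t_i)$, it is a local diffeomorphism.

If (2) fails, the image point lies in one of the countably many algebraic sets defined over $\mathbb Q$ of dimension less than $q$. The preimage of such a set is a countable union of manifolds of dimension less than $q$. Its projection on $(\xi_0,\dots,\xi_{q-1})$ is therefore null. Fubini's theorem and a union over $(n,m)$ finish the proof. ∎

The next lemma is the key inequality. Its logit case is Ax's theorem. We recall that proof because the probit case builds on it.

**Lemma 2.** *Assume (A2). If $z_1,\dots,z_n$, with $n\ge1$, are analytic and non-resonant, then $\operatorname{td}(z,p)\ge n+1$.*

*Proof.* **Logit.** Let $w_1,\dots,w_r$ be analytic and linearly independent over $\mathbb Q$ modulo constants. Put $E_a=e^{w_a}$ and $\eta^a=dE_a/E_a-dw_a$. Then $d\eta^a=0$, $\iota\eta^a=0$ and $\mathcal L\eta^a=0$.

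We claim that the $\eta^a$ are linearly independent over $\mathcal M$. Otherwise, take a relation $\sum_ac_a\eta^a=0$ of minimal support with one coefficient equal to 1. Applying $\mathcal L$ gives a shorter relation, so all $c_a$ are constant. Write $c_a=\sum_bm_{ab}\gamma_b$, with integers $m_{ab}$ and $\mathbb Q$-independent reals $\gamma_b$. By (F3), each $\prod_aE_a^{m_{ab}}$ is constant. This forces all $m_{ab}=0$, a contradiction.

Since $\iota\,dw_1\ne0$, the forms $\eta^1,\dots,\eta^r,dw_1$ are independent. By (F2),

$$\operatorname{td}(w,E)\ge r+1. \tag{4}$$

For $F=\Lambda$, take $w=z$ and note that $\mathbb R(E)=\mathbb R(p)$.

**Probit.** Put $\phi_i=\phi(z_i)$. The additive group generated by the $-z_i^2/2$, modulo constants, is free. Choose a basis $w_1,\dots,w_r$ consisting of integer combinations of these functions, and write $-z_i^2/2=\sum_an_{ia}w_a+\text{const}$. Define $E_a$ and $\eta^a$ as above, and let $H$ be the span of the $\eta^a$. Set

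$$\eta_i=\frac{d\phi_i}{\phi_i}+z_i\,dz_i=\sum_an_{ia}\eta^a,\qquad \omega_i=dp_i-\phi_i\,dz_i.$$

Direct calculation gives

$$\iota\omega_i=0,\qquad \mathcal L\omega_i=(Dp_i)\,\eta_i,\qquad d\omega_i=-\phi_i\,\eta_i\wedge dz_i.$$

It suffices to show that the $\omega_i$ are independent modulo $H$. The forms $\eta^a$, $\omega_i$ and $dz_1$ are then independent, so $\operatorname{td}(z,p,E)\ge r+n+1$. Removing the $r$ functions $E_a$ gives the result.

Suppose instead that

$$\sum_{i\in S}c_i\omega_i+\sum_ab_a\eta^a=0, \tag{5}$$

with $S$ nonempty and minimal. Relabel and rescale so that $1\in S$ and $c_1=1$.

*Step 1: the coefficients.* Applying $\mathcal L$ to (5) gives

$$\sum_{i\in S}(Dc_i)\,\omega_i+\sum_a\Big(Db_a+\sum_{i\in S}c_in_{ia}Dp_i\Big)\eta^a=0.$$

By minimality the $c_i$ are constant. Independence of the $\eta^a$ then gives $b_a=\text{const}-\sum_{i\in S}c_in_{ia}p_i$. Applying $d$ to (5) now yields

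$$\sum_{i\in S}c_i\,\eta_i\wedge\omega_i=0. \tag{6}$$

*Step 2: the squares differ by constants.* Fix $a$ and wedge (6) with all $\eta^b$, $b\neq a$. This shows that $\sum_{i\in S}c_in_{ia}\omega_i\in H$. Subtracting $n_{1a}$ times (5) removes $\omega_1$, so minimality gives $n_{ia}=n_{1a}$ for all $i\in S$.

Hence, for $i\in S$,

$$\eta_i=\eta_1,\qquad z_i^2=z_1^2+\kappa_i,\qquad \phi_i=e^{-\kappa_i/2}\phi_1.$$

The constants $\kappa_i$ are distinct because there are no clones. Also $\eta_1\ne0$, because $z_1$ is nonconstant. By (6), $\sum_{i\in S}c_i\omega_i$ is a multiple of $\eta_1$. Put $P=\sum_{i\in S}c_ip_i$. Then $dP$ lies in the span of $dz_1$ and $d\phi_1$, so $P$ is algebraic over $\mathbb R(z_1,\phi_1)$ by (F2).

*Step 3: a contradiction.* Put $t=z_1^2$, $\partial=d/dt$ and $\mathcal K=\mathbb R(\phi_1,z_i:i\in S)$. The field $\mathcal K$ is closed under $\partial$ and contains

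$$\partial P=\sum_{i\in S}\frac{c_i\phi_i}{2z_i}.$$

Differentiate the minimal equation $P^k+hP^{k-1}+\dots=0$ of $P$ over $\mathcal K$. The result has lower degree, so its coefficient $k\,\partial P+\partial h$ vanishes. Hence $P\in\mathcal K$.

The $z_i$ are square roots of the distinct irreducible polynomials $t+\kappa_i$, and $\phi_1$ is transcendental over $\mathbb R(t)$. So $\mathcal K$ has an automorphism $\sigma$ over $\mathbb R(t,\phi_1)$ that changes the sign of $z_1$ and fixes the other $z_i$. It commutes with $\partial$, because $\mathbb R(t,\phi_1)$ is closed under $\partial$ and derivations extend uniquely to algebraic extensions. Therefore

$$\partial(P-\sigma P)=\phi_1/z_1=2\,\partial p_1.$$

It follows that $p_1\in\mathcal K$. Thus $\Phi(z_1)$ is algebraic over $\mathbb R(z_1,\phi(z_1))$, contradicting (F4).

**Generic $F$.** Suppose $\operatorname{td}(z,p)=\ell\le n$. Choose a transcendence basis $u_1=z_1,u_2,\dots,u_\ell$ from the $2n$ functions $(z,p)$. Each of these functions $\psi$ satisfies a polynomial equation $Q_\psi(\psi,u)=0$ of minimal positive degree in $\psi$, so $\partial_1Q_\psi(\psi,u)\not\equiv0$. Let $C$ be the total number of coefficients in these equations.

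Choose a point where all $\partial_1Q_\psi(\psi,u)$, all $z_i'$ and all $z_i-z_j$, $i\ne j$, are nonzero. Use $z_1$ as the local variable. By implicit differentiation, the derivatives of $(z,p)$ up to order $m$ at that point lie in the field generated over $\mathbb Q$ by:

- the $C$ coefficients;
- the $2n$ values of $(z,p)$;
- the derivatives of orders $1,\dots,m$ of $u_2,\dots,u_\ell$.

By the chain rule, this field also contains $F^{(k)}(z_i)$ for $k\le m$. Then (2) gives $n(m+1)\le C+2n+(n-1)m$, which is false for large $m$. ∎

**Lemma 3.** *Assume (A2). Let $z(s)$ be analytic and be a semialgebraic function of $(p(s),s)$. Self-links are allowed.*

*(a) If $J$ is non-resonant, then $s$ and the $p_j$, $j\in J$, are algebraically independent.*

*(b) If $J$ contains no inert agent and no clones, then $1$, $s$ and the $p_j$, $j\in J$, are linearly independent.*

*(c) If $z$ is a semialgebraic function of $p$ alone, then $z$ is constant.*

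*Proof.* (a) Enlarge $J$ to a maximal non-resonant set, which we may assume is nonempty. Every other $p_l$ is algebraic over $\mathbb R(p_J)$. Indeed, either it is constant, or it is a clone of some $p_j$, or $F=\Lambda$ and a nonzero power of its odds is a constant times a product of integer powers of the odds in $J$. By (F1) and Lemma 2,

$$\operatorname{td}(s,p_J)=\operatorname{td}(s,p,z)\ge\operatorname{td}(z_J,p_J)\ge|J|+1.$$

(c) If $z$ is nonconstant, a maximal non-resonant $J$ is nonempty. The same argument without $s$ gives $\operatorname{td}(p_J)\ge|J|+1$, which is impossible.

(b) This follows from (a) unless $F=\Lambda$. In that case, choose a basis $w_1,\dots,w_r$ for the group generated by all the $z_i$ modulo constants. Write $z_i=n_i\cdot w+\kappa_i$ with $n_i\in\mathbb Z^r$, and put $E_a=e^{w_a}$. Every $p_i$ lies in $\mathbb R(E)$, and a maximal non-resonant set has $r$ members. By (a), $s,E_1,\dots,E_r$ are algebraically independent.

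A relation $c_0+bs+\sum_{j\in J}c_jp_j=0$ is therefore an identity of rational functions in $(s,E)$. That is,

$$c_0+bs+\sum_{j\in J}c_j\Lambda(n_j\cdot u+\kappa_j)=0\qquad\text{for all }(s,u)\in\mathbb R^{1+r}.$$

So $b=0$. By hypothesis $n_j\ne0$, and the pairs $(n_j,\kappa_j)$ are distinct up to sign. Set $u=\tau v$, where $v$ has $\mathbb Q$-independent entries, and use $\Lambda(-t)=1-\Lambda(t)$. We find that $\sum_j\pm c_j\Lambda(a_j\tau+k_j)$ is constant, with $a_j>0$ and distinct pairs $(a_j,k_j)$.

If some $c_j\ne0$, choose such a $j$ with $a_j$ largest. Its term has a pole at $\tau=(\pi\sqrt{-1}-k_j)/a_j$, and no other term with a nonzero coefficient does. This is a contradiction, so all coefficients vanish. ∎

**Lemma 4.** *In model (1), under (A2) and (A3), $p$ agrees on a non-null subset of $\mathcal X$ with a branch defined on an open ball.*

*Proof.* The set $\{(x,z):z=\alpha+WF(z)+Bx\}$ is analytic. It is therefore a countable union of connected analytic submanifolds, on each of which the projection to $x$ has constant rank (Bierstone and Milman, 1988). By Lemma 3(c), no fiber contains a nonconstant analytic arc. So the projection is an immersion on each submanifold.

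Submanifolds of dimension less than $K$ project to null sets. Those of dimension $K$ are covered by countably many graphs of branches on balls. Since $\mathcal X$ is not null, one of these branches agrees with $p$ on a non-null set. ∎

### Theorem 1

*Proof.* Steps 1 and 2 concern a branch and do not use (A1).

*Step 1.* If $J$ contains no inert agent and no clones, then $1,x_1,\dots,x_K,p_J$ are linearly independent.

Suppose $c_0+b^\top x+\sum_{j\in J}c_jp_j=0$. By analyticity, there is a point $x^0$ at which all $\nabla p_j$, $j\in J$, are nonzero and none of the equalities defining clones holds within $J$. Choose $v$ with $v^\top\nabla p_j(x^0)\ne0$ for all $j\in J$, and with $b^\top v\ne0$ if $b\ne0$. Apply Lemma 3(b) along $x^0+sv$. It gives $c_j=0$ and $b^\top v=0$. Hence $b=0$ and $c_0=0$.

*Step 2.* Every linear relation among $1$, $x$ and $p$ has zero coefficient on $x$.

Let $J$ contain one member of each clone class of non-inert agents. Every $p_l$ is an affine function of $p_J$, so Step 1 gives the claim. In particular, if $z_i$ is constant then $B_i=0$, and if $z_i\equiv\pm z_j$ then $B_i=\pm B_j$. So (A4) excludes inert agents and clones on every branch.

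*Step 3.* By Lemma 4, a linear relation among $1$, $x$ and $p$ on $\mathcal X$ holds along some branch on a non-null set. By analyticity it holds on the whole branch. Under (A4), Steps 1 and 2 then give the linear independence in (b).

Since $F$ is injective, a structure $(\tilde\alpha,\tilde W,\tilde B)$ is observationally equivalent exactly when, for every $i$,

$$(\tilde\alpha_i-\alpha_i)+\sum_{j\ne i}(\tilde W_{ij}-W_{ij})p_j+(\tilde B_i-B_i)x=0\quad\text{on }\mathcal X. \tag{7}$$

Part (a) follows from Step 2, and the rest of (b) from linear independence. Sufficiency in (c) is Step 1 with $J=\{j:j\ne i\}$. Conversely, an inert agent or a pair of clones in that set gives a nontrivial solution of (7). ∎

### Theorem 2

*Proof.* Take the branch of Lemma 4, and let $\tilde z_i$ be the alternative index evaluated along it. The analytic map $(z_i,\tilde z_i)$ sends a non-null set into the planar null set $\{(a,b):F(a)=\tilde F_i(b)\}$. If its Jacobian had rank two somewhere, it would have rank two almost everywhere, and preimages of null sets would be null. So $\nabla z_i$ and $\nabla\tilde z_i$ are everywhere dependent. In particular, $\tilde z_i$ is constant on every regular level arc of $z_i$.

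Call a two-dimensional subspace $V\subset\mathbb R^K$ *good* if the rows of $B$ remain pairwise independent when restricted to $V$. By (A4′), the good subspaces form a nonempty open set. Restrict the branch to a disk parallel to a good $V$. By Step 2 above, there are no inert agents or clones on this disk.

Choose a point of the disk where the gradient of $z_i$ along the disk is nonzero and none of the equalities defining clones holds. Choose linear coordinates $(x_1,x_2)$ on the disk with $\partial z_i/\partial x_2\ne0$ at that point and $B_{i2}\ne0$. The level arc of $z_i$ through the point is parametrized analytically by $x_1$. Along it, $p_i$ is constant and

$$x_2=\Big(\text{const}-\sum_{j\neq i}W_{ij}p_j-B_{i1}x_1\Big)\Big/B_{i2}.$$

Substitute this into the other agents' equations. They form a system of type (1), possibly with self-links, with the single covariate $x_1$. Agent $j$'s coefficient on $x_1$ is

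$$(B_{j1}B_{i2}-B_{j2}B_{i1})/B_{i2}\ne0.$$

By Step 2, none of these agents is inert on the arc. By the choice of the point, no two are clones. By Step 1, the functions $1,x_1,p_{-i}$ are linearly independent on the arc.

Put $\mu=\tilde B_{i2}/B_{i2}$. The function $\tilde z_i-\mu z_i$ is constant on the arc and is a linear combination of $1,x_1,p_{-i}$. Hence $\tilde W_i=\mu W_i$, and $\tilde B_i=\mu B_i$ on $V$.

Fix $v\in V$ with $B_iv\ne0$. The span of $v$ and $v'$ is good for an open set of $v'$. Every such subspace gives the same factor $\mu=\tilde B_iv/B_iv$, so $\tilde B_i=\mu B_i$ on $\mathbb R^K$. Finally, $z_i$ takes more than one value on the non-null set where the branch is observed. Both $F$ and $\tilde F_i$ are strictly increasing, so $\mu>0$. ∎

### Theorem 3

*Proof.* (a) The set $Z=\{g_i=\tilde g_i\}\subset\mathbb R^N$ is semialgebraic and contains the curve $(p_{-i}(x),x)$. Its boundary lies in the zero set of a nonzero polynomial $R$. By Lemma 3(a), the analytic function $R(p_{-i}(x),x)$ is not identically zero, so its zeros are discrete. At every other $x$, the curve is in the interior of $Z$. The last claim follows by analytic continuation.

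(b) For an inert agent or clones, take $Q=p_j-c$, $Q=p_j-p_l$ or $Q=p_j+p_l-1$. For a logit relation $\sum_jn_jz_j=c$, clear denominators in $\prod_j\big(p_j/(1-p_j)\big)^{n_j}=e^c$. In each case $Q$ is a nonzero polynomial in $p_{-i}$ that vanishes along the branch. ∎

### Corollary 1

*Proof.* Consider points $x$ at which:

- the $\nabla p_j$ are pairwise independent;
- no equality defining clones holds;
- $\nabla g_i$ and $\nabla\tilde g_i$ are nonzero at $(p_{-i}(x),x)$.

These points form a dense open set. For the last requirement, note that if either gradient vanished on an open set of $x$, then $p_i$ would be constant there.

On the level arc of $p_i$ through such a point, the other $N-1$ agents are non-resonant. Lemma 2 and (F1) give $\operatorname{td}(p_{-i},x_1,x_2)\ge N$ on every subarc. Both $g_i$ and $\tilde g_i$ are constant along the arc. If their gradients were independent at the point, a subarc would lie in a semialgebraic subset of $\mathbb R^{N+1}$ of dimension $N-1$. This contradicts (F1). ∎

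### Proposition 1

*Proof.* Let $h_i=F_i^{-1}$. Differentiating $h_i(p_i)=\alpha_i+\sum_jW_{ij}p_j+B_ix$ twice gives

$$h_i'H_i-\sum_jW_{ij}H_j=-h_i''\,v_iv_i^\top. \tag{8}$$

Since $h_i''\ne0$, the $N$ Hessians span a space containing $N$ independent matrices. So the Hessians are independent, and $G$ exists and is unique.

Any equivalent structure satisfies its own version of (8). Comparing coefficients gives $h_i'=-h_i''G_{ii}$ and $W_{ij}=h_i''G_{ij}$ for $j\neq i$. Since $h_i'=1/F_i'>0$, dividing yields the formula. ∎

### Proposition 2

*Proof.* Fix $x$. Let $p^1,\dots,p^m$ be the true components, and let $q^1,\dots,q^{m'}$ be those of an equivalent structure. We claim that $p^1$ is one of the $q^k$.

Otherwise, the sets $D_k=\{i:q_i^k\ne p_i^1\}$ are nonempty, and any two of them cover all agents. By Hall's theorem there are distinct agents $i_k\in D_k$. Since $N\ge m+m'-1$, we can choose further distinct agents $j_2,\dots,j_m$. The statistic

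$$\prod_{k=1}^{m'}\big(y_{i_k}-q^k_{i_k}\big)\prod_{l=2}^m\big(y_{j_l}-p^l_{j_l}\big)$$

has mean zero under every $q^k$ and under $p^2,\dots,p^m$. Its mean under $p^1$ is nonzero. This contradicts equality of the two mixtures.

Thus, at each $x$, a true equilibrium also solves the alternative's equations. There are countably many pairs of states, so the true and alternative states are both fixed on some non-null set of $x$. Apply Theorem 1(b) on that set. ∎

### Proposition 3

*Proof.* By Theorem 1(b), the functions $1,x,f,p$ are linearly independent. Suppose $(\tilde\alpha,\tilde W,\tilde B,\tilde\lambda)$ fits the data. For every vector $c$ orthogonal to $\tilde\lambda$,

$$c^\top\big[(\alpha-\tilde\alpha)+(W-\tilde W)p+(B-\tilde B)x+\lambda f\big]=0.$$

Hence $c^\top\lambda=0$ and $c^\top(W-\tilde W)=0$. So $\lambda$ and $\tilde\lambda$ span the same line, and $W-\tilde W=\lambda m^\top$ for some vector $m$. The zero diagonals give $\lambda_im_i=0$ for all $i$, so $m=0$. ∎

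### Proposition 4

*Proof.* Let $w$ collect the $r$ log-odds, and let $p$ collect the $r$ probabilities of non-reference actions. Both $w$ and $e^w$ lie in $\mathbb R(x,p)$. By (4), $x$ and $p$ are algebraically independent.

Two expected payoff functions that agree along the equilibrium therefore agree as polynomials in $(x,p)$. Evaluating them at pure action profiles gives equality of the payoff differences. ∎

### Proposition 5

*Proof.* Given $k$ linearly independent analytic functions on $\mathcal X$, the determinant of their values at $k$ points is a nonzero analytic function on $\mathcal X^k$. It therefore vanishes only on a null set.

(a) Apply this to the $N+K$ functions $1,x,p_{-i}$, which are independent by Theorem 1(b). With fewer points, (7) has a nontrivial solution.

(b) Let $S$ be a candidate set of at most $d$ peers of $i$. If $S$ omits a true peer, the functions $z_i,1,x,p_S$ are linearly independent. Then, for almost every choice of $d+K+2$ points, no equation supported on $S$ fits. If $S$ contains all true peers, independence of $1,x,p_S$ forces the true coefficients. There are finitely many pairs $(i,S)$.

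(c) The regressor matrices have full column rank, so the estimator is a smooth function of the sample frequencies near their true values. At those values it equals the true parameter. The central limit theorem and the delta method complete the proof. ∎
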